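# Random Limits and Arbitrary Shapes of the Matérn Likelihood in Fixed-Domain Geostatistics

Claude

*Autonomous unpublished manuscript*

The range of a Matérn covariogram cannot be estimated consistently in a bounded region of dimension at most three, yet it is routinely fitted by maximum likelihood. This article determines what that method does for a mean-0 Gaussian process with known smoothness, observed without error. Along every bounded sequence of distinct sites, the profile likelihood and its unrestricted maximizer converge almost surely to random limits that depend on the sites only through their closure. In dimensions two and three, if the sampled region has a smooth piece of boundary, the limit can take any shape. On a compact interval of ranges, it is uniformly close to any prescribed continuous function, up to a constant, with positive probability. Hence the likelihood of a correctly specified exponential covariogram has any given number of local maxima, or more, with a probability that does not vanish as sampling becomes dense. Nevertheless, the limiting likelihood ratio obeys an exponential tail bound that is the same for all regions and all true ranges.

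KEY WORDS: Equivalent measures; Infill asymptotics; Matérn class; Multimodality; Profile likelihood; Range parameter.

## 1. INTRODUCTION

Fitting a covariogram is the first step of most geostatistical analyses, and its variance and range are usually reported and interpreted. For the Matérn class with variance $\sigma^2$, inverse range $\alpha$, and smoothness $\nu$, Zhang (2004) proved that neither $\sigma^2$ nor $\alpha$ is consistently estimable in a bounded domain of dimension $d\le3$, whereas $\sigma^2\alpha^{2\nu}$ is. His consistency theorem holds $\alpha$ fixed. His simulations maximize over $\alpha$, and the spread of the resulting estimates hardly changes with the sample size.

Later theory has concentrated on the quantities that can be estimated. Wang and Loh (2011) and Kaufman and Shaby (2013) obtained asymptotic normality for $\sigma^2\alpha^{2\nu}$, the latter with $\alpha$ estimated in a compact interval. Anderes (2010) and Pillai (2026) showed that the range becomes identifiable when $d\ge4$. Castruccio (2026) and Simas and Wallin (2026) treated the estimable parameters of much wider classes. Less is known about the range when $d\le 3$. The closest work is that of Zhang and Zimmerman (2005), who found the random limit of its maximum likelihood estimator (MLE) for the exponential covariogram on an interval, and of Li (2022), who approximated its posterior by a profile posterior that still depends on the sample size.

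The shape of the likelihood is the subject of an older dispute. Warnes and Ripley (1987) reported several local maxima for an exponential covariogram fitted to planar data. Mardia and Watkins (1989) linked multimodality to covariograms, such as the spherical one, that are not twice differentiable in the range. Stein (1999, sec. 6.4) doubted the exponential example and knew of no multimodal Matérn likelihood. Zhang (2004) suggested that equivalence of measures may partly explain the reported difficulties. Equivalence accounts for a flat ridge, but it does not say what happens along the ridge.

I show that the likelihood along the ridge converges to a random function, and that the unrestricted MLE converges to its unique maximizer. The main result is that, for $d=2$ or $3$ and a region with a smooth piece of boundary, this function is subject to no shape restriction on compact intervals. Multimodality therefore survives a correct model, an analytic dependence on the range, and arbitrarily dense regular sampling. The proof identifies the edge of the region as its source. I also show that the limiting likelihood ratio can be bounded without knowing the region or the range.

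Section 2 gives the model and the assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. THE MATÉRN CLASS AND THE PROFILE LIKELIHOOD

The Matérn covariogram is
$$K(x;\sigma^2,\alpha,\nu)=\frac{\sigma^2(\alpha x)^\nu}{2^{\nu-1}\Gamma(\nu)}K_\nu(\alpha x),$$
where $K_\nu$ is the modified Bessel function. The case $\nu=1/2$ is the exponential covariogram. Apart from a factor that depends on $\nu$ and $d$, the spectral density is
$$\sigma^2\alpha^{2\nu}(\alpha^2+|\xi|^2)^{-p},\qquad p=\nu+d/2 .$$

*Condition A.* $X$ is a mean-0 Gaussian process on $\mathbb R^d$, $d\le3$, with a Matérn covariogram, unknown parameters $\sigma_0^2$ and $\alpha_0$, and known $\nu>0$. The sites $s_1,s_2,\dots$ are distinct and bounded. Their closure is denoted by $T$.

*Condition B.* $d=2$ or $3$, and near at least one of its boundary points, $T$ is one side of a $C^\infty$ hypersurface.

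Condition A imposes no regularity on the design. Condition B holds when the sites are dense in a polygon, a polyhedron, a disc, or a ball.

Let $\mathbf X_n=(X(s_1),\dots,X(s_n))'$, and let $\Gamma_n(\alpha)$ be its correlation matrix. Maximizing the log-likelihood over $\sigma^2$ gives, up to a constant,
$$PL_n(\alpha)=-\tfrac n2\log\{\mathbf X_n'\Gamma_n(\alpha)^{-1}\mathbf X_n\}-\tfrac12\log\det\Gamma_n(\alpha).$$
Each local maximum of $PL_n$ gives a local maximum of the likelihood in $(\sigma^2,\alpha)$. By the MLE $(\hat\sigma_n^2,\hat\alpha_n)$ I mean any maximizer over all of $(0,\infty)^2$.

## 3. THE LIMITING LIKELIHOOD AND MAIN RESULTS

Write $c_0=\sigma_0^2\alpha_0^{2\nu}$. Let $P_\alpha$ be the law on the paths over $T$ with parameters $(c_0\alpha^{-2\nu},\alpha)$, so that $P=P_{\alpha_0}$ is the true law. These measures are equivalent (Zhang 2004, thm. 2). Define
$$\Lambda(\alpha)=\log\frac{dP_\alpha}{dP}.$$
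This function depends on the path of $X$ over $T$, but not on the choice or order of the sites.

**Theorem 1.** Under Condition A, $\Lambda$ has a real analytic version, and the following hold.

(a) Almost surely, $PL_n(\alpha)-PL_n(\alpha_0)\to\Lambda(\alpha)$ uniformly on compact subsets of $(0,\infty)$.

(b) Almost surely, $\Lambda$ has a unique maximizer $\alpha^*\in(0,\infty)$, the MLE exists for all large $n$, and
$$\hat\alpha_n\to\alpha^*,\qquad \hat\sigma_n^2\to c_0(\alpha^*)^{-2\nu}.$$
The random variable $\alpha^*$ is not almost surely constant.

(c) Jointly with $\hat\alpha_n$, the quantity $\sqrt n(\hat\sigma_n^2\hat\alpha_n^{2\nu}/c_0-1)$ converges in distribution to an $N(0,2)$ variable that is independent of $\alpha^*$.

The next theorem is the main result. For functions on a compact interval $I\subset(0,\infty)$, put
$$d_I(F,g)=\min_{a\in\mathbb R}\,\sup_{\alpha\in I}|F(\alpha)-g(\alpha)-a|.$$

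**Theorem 2.** Assume Conditions A and B. For every compact interval $I\subset(0,\infty)$, every continuous $g$ on $I$, and every $\epsilon>0$,
$$P\{d_I(PL_n,g)<\epsilon\text{ for all large }n\}\ \ge\ P\{d_I(\Lambda,g)<\epsilon\}\ >\ 0 .$$

Taking for $g$ a function with $k$ peaks gives the following corollary. The maxima are strict because $PL_n$ is analytic.

**Corollary 1.** Assume Conditions A and B, and fix $k$ disjoint open intervals in $(0,\infty)$. With positive probability, $PL_n$ has a strict local maximum in each of them for all large $n$.

The phenomenon does not depend on the mean being known.

**Corollary 2.** Assume Conditions A and B, but add an unknown constant mean to $X$. Let $\widetilde{PL}_n$ be either the log-likelihood maximized over the mean and variance, or the restricted log-likelihood maximized over the variance. Then $\liminf_nP\{d_I(\widetilde{PL}_n,g)<\epsilon\}>0$ for all $I$, $g$, and $\epsilon$ as in Theorem 2.

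It also carries over to model-based geostatistics, where $X$ is latent. Suppose that, given $X$, the responses $Y(s_i)$ are independent and have a known density $m(\cdot\mid X(s_i))$. Suppose that for some bounded $\phi$, $E\{\phi(Y(s))\mid X(s)=x\}$ is continuous and strictly increasing in $x$. Binary logistic and Poisson log-linear models with known intercept qualify, as does Gaussian measurement error with known variance. Let $\bar L_n(\alpha)$ be the likelihood of $Y(s_1),\dots,Y(s_n)$, integrated over $c=\sigma^2\alpha^{2\nu}$ against a probability measure $\pi$ that does not depend on $\alpha$.

**Corollary 3.** Assume Condition A for the latent process, and let $T$ have no isolated points. For $\pi$-almost every $c_0$, $\log\{\bar L_n(\alpha)/\bar L_n(\alpha_0)\}\to\Lambda(\alpha)$ almost surely, uniformly on compact sets. For these $c_0$ and under Condition B, Theorem 2 therefore holds for $\log\bar L_n$.

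Thus binary data eventually produce the same curve as exact observation of the latent process. A point mass $\pi$ at $c_0$ gives the likelihood along the ridge.

Theorem 2 might suggest that likelihood inference about the range cannot be trusted. The last theorem limits the damage. Let $J$ be the limit of the Fisher information about $\log\alpha$ in $\mathbf X_n$, for the family $P_\alpha$ at $\alpha_0$. It is finite. It is also at least a constant, depending on $\nu$ and $d$, times the largest number of sites at mutual distances of at least $1/\alpha_0$.

**Theorem 3.** Assume Condition A.

(a) For each $\kappa\in(0,1)$ there are constants $c,C>0$, depending only on $\kappa$, $\nu$, and $d$, such that for all $y\ge0$,
$$E\sup_{|\log(\alpha/\alpha_0)|\ge y}e^{\kappa\Lambda(\alpha)}\le C\exp[-c\{J\min(y,1)^2+y\}].$$
In particular,
$$\limsup_nP[2\{PL_n(\hat\alpha_n)-PL_n(\alpha_0)\}\ge x]\le Ce^{-\kappa x/2}.$$

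(b) Along any sequence of pairs $(T,\alpha_0)$ with $\nu$ and $d$ fixed and $J\to\infty$,
$$J^{1/2}\log(\alpha^*/\alpha_0)\to N(0,1),\qquad 2\Lambda(\alpha^*)\to\chi^2_1$$
in distribution.

By (a), a cutoff that depends only on $\nu$, $d$, and the confidence level gives an asymptotically valid likelihood confidence set for the range in every region. By Theorem 2, that set need not be an interval. Part (b) recovers the normal approximation of increasing domain theory (Mardia and Marshall 1984) from the fixed-domain limit when the region is large.

## 4. EXAMPLES

*Example 1.* Zhang (2004, table 1) simulated an exponential covariogram with range .3 in the unit square. The standard deviations of the estimated range were .1334, .1335, and .1212 for $n=125$, $221$, and $289$. Theorem 1 explains this stability. As the square is filled in, the estimate converges in each realization to the random number $1/\alpha^*$. Condition B holds, so the probability that the likelihood in this experiment is unimodal does not tend to 1.

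*Example 2.* Theorem 2 is false for $d=1$, for every $\nu$ and $T$. There, for $\alpha_1<\alpha_2$, the increment $\Lambda(\alpha_2)-\Lambda(\alpha_1)$ has a nonrandom upper bound (see the end of the Appendix). For the exponential covariogram on $[0,L]$, Girsanov's formula gives, up to a constant,
$$\Lambda(\alpha)=\frac{\log\alpha+\alpha L}{2}-\frac{1}{4c_0}\Big[\alpha\{X(0)^2+X(L)^2\}+\alpha^2\int_0^LX^2\Big].$$
This is the case of Zhang and Zimmerman (2005). The function is strictly concave, so it is a misleading guide to the plane.

*Example 3.* Theorem 2 also needs a boundary. On a sphere or torus of dimension 2 or 3, take the covariance operator $(\alpha^2-\Delta)^{-p}$, and observe the whole field. Let $\lambda_i$ be the eigenvalues of $-\Delta$, and put $r_i=(\alpha^2+\lambda_i)/(\alpha_0^2+\lambda_i)$. Then
$$\Lambda(\alpha)=\tfrac12\sum_i\{p\log r_i-(r_i^p-1)z_i^2\}$$
with independent standard normal $z_i$. Because $p>1$, this is strictly concave in $\alpha^2$.

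## 5. SUMMARY AND DISCUSSION

Under Condition A, the MLE of the range converges, and its limit is a feature of the realization. Under Condition B as well, the likelihood can have any shape on a compact interval, so no sample size guarantees that a local maximum is the global one. The global maximum is nevertheless well behaved in the sense of Theorem 3.

Theorem 2 is qualitative. Its proof gives no useful lower bound on the probability of a given shape, and I expect elaborate shapes to be extremely rare. It does not decide whether the particular maxima found by Warnes and Ripley (1987) were real. The probability of two modes in the unit square remains to be computed, as do the constants in Theorem 3.

I have assumed that $\nu$ is known. For noisy or discrete data, I have treated the likelihood integrated over $\sigma^2\alpha^{2\nu}$, and not the likelihood maximized over it. Whether Theorem 2 holds for a region whose boundary is nowhere smooth is also open.

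## APPENDIX: PROOFS

### Preliminaries

I use the parameters $\alpha$, $t=\alpha^2$, and $u=\log\alpha$ interchangeably. Primes on operators denote derivatives in $t$. The letters $c$ and $C$ denote positive constants. Rescaling $X$ changes $PL_n$ only by a constant, so I take the spectral density under $P_\alpha$ to be $f_t(\xi)=(2\pi)^{-d}(t+|\xi|^2)^{-p}$.

Let $H^r_t$ be the Sobolev space $H^r(\mathbb R^d)$ with norm $\|(t-\Delta)^{r/2}g\|_{L^2}$, and write $\|g\|_t$ when $r=p$. Functions in $H^p$ are continuous. Put
$$q_t(h)=\min\{\|g\|_t^2:\ g=h\text{ on }T\},$$
and let $q_t(h,g)$ be the associated bilinear form. The restrictions of $H^p$ to $T$, with squared norm $q_{t_0}$, form the reproducing kernel Hilbert space $\mathcal H$ of $X$ on $T$. Let $W$ be the isonormal process on $\mathcal H$ that maps the kernel at $s$ to $X(s)$.

Orthonormalizing the kernels at $s_1,s_2,\dots$ gives a basis $e_i$ of $\mathcal H$. The variables $z_i=W(e_i)=\sum_{k\le i}a_{ik}X(s_k)$ are independent and standard normal. The functions $\varepsilon_i(\xi)=\sum_ka_{ik}e^{\mathrm i\xi\cdot s_k}$ are orthonormal in $L^2(f_{t_0})$.

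Let $C_t$ be the operator on $\mathcal H$ whose matrix is the covariance of $(z_i)$ under $P_\alpha$. It is the compression, to the span of the $\varepsilon_i$, of multiplication by $f_t/f_{t_0}$. It is therefore bounded above and below. With $Q_t=C_t^{-1}$, the dual formula for a reproducing kernel norm gives
$$q_t(h)=\sup_g\{2\langle g,h\rangle-\langle C_tg,g\rangle\}=\langle Q_th,h\rangle .$$

**Lemma 1.** (a) $C_t-\mathrm{Id}$ and $Q_t-\mathrm{Id}$ are real analytic in the Hilbert–Schmidt (HS) norm. $Q_t''$ has locally bounded trace norm. For $t_1<t_2$, $Q_{t_2}-Q_{t_1}$ is positive and injective.

(b) The trace of $-C_t'$ is locally bounded if $d=1$. It is infinite if $d\ge2$ and $T$ has an interior point.

(c) The information about $u$ in $\mathbf X_n$ under $P_\alpha$ is at most $C\min\{n,(1+\alpha)^d\}$.

*Proof.* Put $\Omega(\xi)=f_{t_0}(\xi)\sum_i|\varepsilon_i(\xi)|^2$. The compression of multiplication by a bounded function $m$ has squared HS norm at most $\int|m|^2\Omega$. If $m\ge0$, its trace is $\int m\Omega$.

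By Parseval's identity, $\sum|\varepsilon_i(\xi)|^2$ is the squared norm of $e^{\mathrm i\xi\cdot x}$ in the complexification of $\mathcal H$. Extend this function from $T$ by a smooth cutoff at scale $L=\operatorname{diam}T+1/\alpha_0$, and use
$$t_0+|\xi+\eta|^2\le(t_0+|\xi|^2)(1+|\eta|/\alpha_0)^2 .$$
This gives $\Omega\le CL^d$, with $C$ depending only on $\nu$ and $d$.

If $T$ has an interior point, take a smooth $\chi$ supported in $T$ with integral 1. Every extension of $e^{\mathrm i\xi\cdot x}$ has pairing 1 with $\chi e^{-\mathrm i\xi\cdot x}$, whose squared $H^{-p}$ norm is at most $Cf_{t_0}(\xi)$. Hence $\Omega\ge c$.

The ratio $f_t/f_{t_0}$ is holomorphic for $\operatorname{Re}t>0$ and equals $1+O\{(1+|\xi|^2)^{-1}\}$ locally uniformly. For real $t$, its first derivative is negative and of exact order $(1+|\xi|^2)^{-1}$. Its second derivative is positive and of order $(1+|\xi|^2)^{-2}$, which is integrable for $d\le3$. Parts (a) and (b) follow, using
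$$Q''=2QC'QC'Q-QC''Q,\qquad Q_{t_2}-Q_{t_1}=Q_{t_2}(C_{t_1}-C_{t_2})Q_{t_1}.$$

For (c), take $\alpha$ as the base point. The information is half the squared HS norm of an $n$-dimensional compression of $2pt/(t+|\xi|^2)$. It is at most $2p^2n$, and at most $C\alpha^d(\operatorname{diam}T+1/\alpha)^d$. ∎

For a symmetric HS operator $S$, put $W_2(S)=\sum_{i,k}\langle Se_i,e_k\rangle(z_iz_k-\delta_{ik})$. Its variance is $2\|S\|_{HS}^2$. For a smooth family $S_t$ and any $t_1\in I$,
$$E\sup_I|W_2(S_t)|\le\sqrt2\Big(\|S_{t_1}\|_{HS}+\int_I\|S_t'\|_{HS}\,dt\Big).\tag{A.1}$$
The analogous bound holds for $W$.

### Proof of Theorem 1(a)

Let $\Pi_n$ project onto the span of $e_1,\dots,e_n$, and put $Q_{t,n}=\{\mathrm{Id}+\Pi_n(C_t-\mathrm{Id})\Pi_n\}^{-1}$. Let $Z_n(t)$ be the likelihood ratio of $\mathbf X_n$ for $P_\alpha$ against $P$. Then $\log Z_n(t)$ is the right side of
$$\Lambda(t)=\tfrac12\operatorname{tr}(\log Q_t-Q_t+\mathrm{Id})-\tfrac12W_2(Q_t-\mathrm{Id}),\tag{A.2}$$
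with $Q_{t,n}$ in place of $Q_t$. The difference $Q_{t,n}-Q_t$ and its derivative tend to 0 in HS norm, uniformly on a compact interval $I\ni t_0$. By (A.1), $\log Z_n$ converges to (A.2) uniformly on $I$ in probability. This proves (A.2). Expanding $Q_t$ in local power series gives an analytic version.

Put $Z=e^\Lambda$. The expectation of $|\partial_uZ_n|$ is at most the square root of the information. Thus $E\sup_IZ_n$ is bounded by Lemma 1(c), and Fatou's lemma gives $E\sup_IZ<\infty$.

Let $\mathcal G_n$ be generated by the direction $\mathbf X_n/|\mathbf X_n|$. These $\sigma$-algebras increase. The direction $\omega$ of an $N(0,\Gamma)$ vector has density proportional to $(\det\Gamma)^{-1/2}(\omega'\Gamma^{-1}\omega)^{-n/2}$, a fact familiar from invariant testing (King 1980). Therefore
$$M_n(\alpha):=\exp\{PL_n(\alpha)-PL_n(\alpha_0)\}=E\{Z(\alpha)\mid\mathcal G_n\}.$$
The variable $\sqrt n\,z_i/(z_1^2+\dots+z_n^2)^{1/2}$ is $\mathcal G_n$-measurable and tends to $z_i$ almost surely. Hence the $\mathcal G_n$ generate the whole $\sigma$-algebra, up to null sets. Conditional expectations of an integrable random element of a separable Banach space converge almost surely in norm along a filtration (Chatterji 1968). Applying this in $C(I)$ proves (a). ∎

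### Proof of Theorem 1(b) and (c)

The main task is to exclude very small and very large $\alpha$ for an arbitrary design. Put $\gamma=\min(\nu,1)$.

**Lemma 2.** Suppose that $k+1$ of the first $m$ sites have diameter at most $\rho\le1$. There is an event $A\in\mathcal G_m$ such that $P(A^c)$ and $P_\alpha(A)$, for all $\alpha\ge1/\rho$, are at most $C_k\rho^{\gamma k/16}$.

*Proof.* Events in $\mathcal G_m$ are scale invariant, so in this proof all variances are set to 1. Let $\mu$ be a system of weights with sum 0 on the $k+1$ sites. I claim that
$$\operatorname{var}_{\alpha_0}\mu(X)\le C_k\rho^\gamma\operatorname{var}_\alpha\mu(X).\tag{A.3}$$

For $|\xi|\ge\alpha$, the ratio of the two spectral densities is at most $C\alpha^{-2\nu}\le C\rho^\gamma$.

For $|\xi|<\alpha$, apply $\mu$ to $\chi(x)\{e^{\mathrm i\xi\cdot(x-x_0)}-1\}$. Here $x_0$ is one of the $k+1$ sites, and $\chi$ is a cutoff at scale $1/\alpha$ that equals 1 at each of them. In the variable $\alpha x$, this function is supported in $k+1$ unit balls, and its derivatives of orders $0$ to $\lceil p\rceil$ are at most $C_k\min(1,\rho|\xi|)$. Its reproducing kernel norm has the same bound. Hence
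$$|\hat\mu(\xi)|^2\le C_k(\rho|\xi|)^\gamma\operatorname{var}_\alpha\mu(X).$$
Since $\int|\xi|^\gamma f_{t_0}<\infty$, (A.3) follows.

Choose $k$ such contrasts that are orthonormal under $P$, and let $\zeta$ be their sum of squares. Put $\tilde\zeta=\sum_{i\le k}X(s_i)^2$ and $A=\{\zeta\le\rho^{-\gamma/2}\tilde\zeta\}$.

A $\chi_k^2$ variable has finite moments of orders $\pm k/4$. The Cauchy–Schwarz inequality thus gives $E(\zeta/\tilde\zeta)^{k/8}\le C_k$. Under $P_\alpha$, (A.3) shows that $C_k\rho^\gamma\zeta$ dominates a $\chi^2_k$ variable, so $E_\alpha(\tilde\zeta/\zeta)^{k/8}\le C_k\rho^{\gamma k/8}$. Markov's inequality completes the proof. ∎

**Lemma 3.** For each $\epsilon\in(0,1)$, almost surely there are $i_0$ and $n_0$ such that $M_n<\epsilon$ whenever $|u|\ge i_0$ and $n\ge n_0$.

*Proof.* Let $j_n(u)$ be the information in the direction of $\mathbf X_n$. It is at most the information in $\mathbf X_n$, however the variance is made to depend on $u$. In particular, it obeys Lemma 1(c).

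Let $B$ be an interval of values of $u$. Suppose that $A\in\mathcal G_m$ satisfies $P(A^c)\le\eta$, and $P_\alpha(A)\le\eta$ on $B$. For $n\ge m$, $1_A\sup_BM_n$ is a submartingale. Bound the supremum by the value at an endpoint plus $\int_B|\partial_uM_n|$. Doob's inequality and the Cauchy–Schwarz inequality give
$$P\Big(\max_{m\le n\le \bar n}\sup_BM_n\ge\epsilon\Big)\le\eta+\epsilon^{-1}\Big(\eta+\eta^{1/2}\int_Bj_{\bar n}^{1/2}\,du\Big).\tag{A.4}$$

Fix $k$ with $\gamma k/16\ge10d$. By the pigeonhole principle, for large $n$ some $k+1$ of the first $n$ sites have diameter at most $\rho_n=Cn^{-1/d}$. I apply (A.4) to three families of events.

(i) For $i\ge0$, take $B=[-i-1,-i]$, $m=2$, and $\bar n\to\infty$. The ratio $\{X(s_1)-X(s_2)\}/\{X(s_1)+X(s_2)\}$ is Cauchy, with scale at most $C\alpha^{\gamma/2}$. Let $A$ be the event that its absolute value exceeds $e^{-\gamma i/4}$. Then $\eta=Ce^{-\gamma i/4}$ and $j_{\bar n}\le C$, so the bounds are summable in $i$.

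(ii) For $i\ge0$, take $B=[i,i+1]$, the first $m$ with $\rho_m\le e^{-i}$, and $\bar n\to\infty$. Lemma 2 gives $\eta=Ce^{-10di}$, and $j_{\bar n}\le Ce^{di}$. The bounds are again summable.

(iii) It remains to treat $u\ge\log(1/\rho_n)$ for each single large $n$. Let $\delta_n$ be the least distance between the first $n$ sites, and put $u_n=\log(1/\delta_n)$. The off-diagonal entries of $\Gamma_n$ and $\partial_u\Gamma_n$ are $O\{1/(\alpha\delta_n)\}$. If $\alpha\delta_n\ge Cn$, then $\Gamma_n\ge\mathrm{Id}/2$ and $j_n^{1/2}\le Cn/(\alpha\delta_n)$. Together with $j_n\le Cn$, this gives
$$\int_{u_n}^\infty j_n^{1/2}\,du\le Cn .$$

If $u_n\le n$, take $B=[\log(1/\rho_n),\infty)$. Lemma 2 gives $\eta=Cn^{-10}$, and (A.4) is $O(n^{-3})$.

If $u_n>n$, the same bound holds for $B=[\log(1/\rho_n),n]$. Cover the rest by the intervals $[i,i+1]$ for $n\le i<\lfloor u_n\rfloor$ and by $[i,\infty)$ for $i=\lfloor u_n\rfloor$. On each, use Lemma 2 with $k=1$, the closest pair of sites, and $\rho=e^{-i}$. The bounds add up to $O(ne^{-\gamma n/32})$.

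The Borel–Cantelli lemma completes the proof. ∎

By Lemma 3 and part (a), $\Lambda\to-\infty$ at both ends of $(0,\infty)$. Also, the MLE eventually exists and stays in a random compact interval. Convergence of $\hat\alpha_n$ follows once the maximizer of $\Lambda$ is shown to be unique.

Fix disjoint compact intervals $I_1$ and $I_2$, and condition on $z_4,z_5,\dots$. By (A.2), $F_l=\max_{I_l}\Lambda$ is a locally Lipschitz function of $(z_1,z_2,z_3)$. Wherever it is differentiable, its partial derivatives are $-W\{(Q_{t_l}-\mathrm{Id})e_i\}$ for any maximizer $t_l\in I_l$. The gradients of $F_1$ and $F_2$ agree almost everywhere on $\{F_1=F_2\}$. So, apart from a null set, a tie forces a zero of the field
$$(t_1,t_2)\mapsto\big(W\{(Q_{t_2}-Q_{t_1})e_i\}\big)_{i=1,2,3}.$$
This field is $C^1$, and its values have uniformly bounded densities by Lemma 1(a). A field from $\mathbb R^2$ to $\mathbb R^3$ with these properties almost surely has no zero (Azaïs and Wschebor 2009, prop. 6.11). Taking intervals with rational endpoints proves uniqueness.

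If $\alpha^*$ were a constant $a$, then $Z(\alpha)\le Z(a)$ for all $\alpha$. Both sides have mean 1, so all $P_\alpha$ would coincide, which is false.

Finally, with $\mathbf z=(z_1,\dots,z_n)'$, the ratio $\hat\sigma_n^2\hat\alpha_n^{2\nu}/c_0$ equals $\mathbf z'Q_{t,n}\mathbf z/n$ at $t=\hat\alpha_n^2$. For fixed $t$, this tends to 1 almost surely (Zhang 2004, thm. 3). Moreover,
$$\mathbf z'Q_{t,n}\mathbf z-|\mathbf z|^2=W_2(Q_{t,n}-\mathrm{Id})+\operatorname{tr}(Q_{t,n}-\mathrm{Id})=o_P(\sqrt n),$$
because $Q_{t,n}-\mathrm{Id}$ has rank at most $n$ and converges in HS norm. The quadratic form is monotone in $t$, so both statements hold uniformly on compact sets, as in Kaufman and Shaby (2013). This gives the limit of $\hat\sigma_n^2$. It also gives (c), since $n^{-1/2}\sum(z_i^2-1)$ is asymptotically $N(0,2)$ and asymptotically independent of any fixed function of $(z_i)$. ∎

### Proof of Theorem 2

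The plan is to perturb the path, without changing null sets, so that $\Lambda$ changes by any chosen multiple of $t^j$, apart from a polynomial of lower degree. For $j\ge2$, the perturbation oscillates rapidly along the boundary. The use of rapidly oscillating shifts to identify the support of a renormalized quadratic functional is known from stochastic partial differential equations (Chouk and Friz 2018).

Choose coordinates $x=(\bar x,x_d)$ so that $T=\{x_d\ge b(\bar x)\}$ near 0, where $b$ is smooth, $b(0)=0$, and $\nabla b(0)=0$. Let $v$ be the vector field $\partial_1+(\partial_1b)\partial_d$, multiplied by a smooth cutoff that is supported in this neighborhood and equals 1 near 0. Its flow preserves $T$. Put
$$V=v\cdot\nabla+\tfrac12\operatorname{div}v .$$
The group $U_\omega=e^{\omega V}$ is composition with the flow, times the square root of its Jacobian. It is unitary on $L^2$ and strongly continuous on each $H^r$. It preserves $\mathcal N=\{g\in H^p:g=0\text{ on }T\}$.

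The next lemma says that each derivative in $t$ absorbs two derivatives along the boundary.

**Lemma 4.** For $t_1>0$ and an integer $k\ge0$, there is a $C$ such that, for all $t\ge t_1$, all Schwartz functions $w$, and all $g\in H^p$,
$$|\partial_t^kq_t(V^{2k}w,g)|\le C\|w\|_t\|g\|_t .$$

*Proof.* Call a family $L_t:H^r\to H^{r'}$ *regular* if $\omega\mapsto U_{-\omega}L_tU_\omega$ is smooth in operator norm, and each derivative $L_t^{[i]}$, $i\ge0$, at $\omega=0$ is bounded from $H_t^r$ to $H_t^{r'}$ uniformly in $t\ge t_1$. These derivatives are iterated commutators with $V$.

Products of regular families are regular. Regular operators preserve the smooth vectors of $U$, which include the Schwartz functions. On smooth vectors,
$$LV^l=\sum_{m=0}^l\binom lmV^mL^{[l-m]}.\tag{A.5}$$
Say that $L$ has *gain* $i$ if, for each $l\le i$, $LV^l$ agrees on smooth vectors with a regular family between the same spaces. By (A.5), gains add under products.

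I use two standard facts of the semiclassical calculus, with $\hbar=t^{-1/2}$ (Dyatlov and Zworski 2019, app. E.1). Operators of order $m$ lower the semiclassical Sobolev index by $m$, with uniform bounds. The commutator of operators of orders $m$ and 1 is $\hbar$ times an operator of order $m$.

Now $\hbar V$ has order 1, and $(1-\hbar^2\Delta)^r$ has order $2r$. Therefore $A_t=(t-\Delta)^p$ is regular from $H^p$ to $H^{-p}$. Likewise, $R_t=(t-\Delta)^{-1}$ has gain 2 as an operator on any $H^r$.

Let $\iota$ be the inclusion of $\mathcal N$ in $H^p$, and put $G_t=\iota(\iota^*A_t\iota)^{-1}\iota^*$. Its norm from $H_t^{-p}$ to $H_t^p$ is at most 1. Because $U_\omega$ preserves $\mathcal N$ and the $L^2$ pairing,
$$U_{-\omega}G_tU_\omega=\iota(\iota^*U_{-\omega}A_tU_\omega\iota)^{-1}\iota^* .$$
Differentiating the inverse shows that $G_t$ is regular.

The operator $G_tA_t$ is the orthogonal projection of $H^p_t$ onto $\mathcal N$. Hence $q_t(h,g)$ is the $L^2$ pairing of $B_th$ with $g$, where $B_t=A_t-A_tG_tA_t$. We have
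$$A'=pRA,\qquad R'=-R^2,\qquad G'=-pGRAG .$$
So $\partial_t^kB_t$ is a linear combination of products of $A$, $G$, and exactly $k$ factors $R$. It has gain $2k$, which proves the lemma. ∎

For a Schwartz function $\psi$ on $\mathbb R$, put
$$\Phi(\tau)=\min\Big\{\frac1{2\pi}\int(\tau+\eta^2)^p|\hat g(\eta)|^2d\eta:\ g=\psi\text{ on }[0,\infty)\Big\}.$$

**Lemma 5.** Let $p>1$ and $j\ge2$. Then $\psi$ can be chosen so that $\Phi$ is smooth on $(0,\infty)$ and $\Phi^{(j)}(1)$ is nonzero with either prescribed sign.

*Proof.* This is a Wiener–Hopf computation. Put $\lambda=\sqrt\tau$. The operator $(\lambda-\partial)^p$ is an isometry from the norm above onto $L^2$, and
$$(\lambda-\partial)^{-p}F(x)=\frac1{\Gamma(p)}\int_0^\infty y^{p-1}e^{-\lambda y}F(x+y)\,dy .$$
Both operators preserve vanishing on $(0,\infty)$.

Let $\psi(x)=\sum_i\beta_ie^{-a_ix}$ for $x\ge0$, with $a_i>0$. The constraint says exactly that $(\lambda-\partial)^pg=\sum_i\beta_i(\lambda+a_i)^pe^{-a_ix}$ on $(0,\infty)$. The minimum sets this function to 0 on the negative axis. Thus
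$$\Phi(\tau)=\sum_{i,k}\beta_i\beta_k\frac{(\lambda+a_i)^p(\lambda+a_k)^p}{a_i+a_k}.$$

Take $a_i=1/(\delta x_i)$ and $\beta_i=w_ia_i^{1-p}$. For small $\delta$ and $\tau$ in a complex neighborhood of 1,
$$\Phi(\tau)=\sum_{i,k}w_iw_k\frac{(1+\delta\lambda x_i)^p(1+\delta\lambda x_k)^p}{\delta(x_i+x_k)}=\sum_{m\ge0}\phi_m\,\delta^{m-1}\tau^{m/2},$$
where
$$\phi_1=p\Big(\sum w_i\Big)^2,\qquad \phi_3=2\binom p3\sum w_i\sum w_ix_i^2+\frac{p(p^2-1)}3\Big(\sum w_ix_i\Big)^2 .$$
The terms $m=0$ and $m=2$ vanish on taking $j\ge2$ derivatives.

With one exponential, $\phi_1>0$. For small $\delta$, $\Phi^{(j)}(1)$ then has the sign of the $j$th derivative of $\tau^{1/2}$, which is $(-1)^{j-1}$.

With $(w_1,w_2)=(1,-1)$ and $(x_1,x_2)=(1,2)$, we have $\phi_1=0$ and $\phi_3>0$. The sign is then that of the $j$th derivative of $\tau^{3/2}$, which is $(-1)^j$. ∎

**Lemma 6.** Let $I=[t_1,t_2]\subset(0,\infty)$, $j\ge2$, and $y\ne0$. There are $g_N\in H^p$ such that, uniformly on $I$,
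$$\partial_t^jq_t(g_N)\to y,\qquad\|Q_t^{(j)}g_N\|_{\mathcal H}\to0,\qquad q_t(1,g_N)\to0 .$$

*Proof.* Since $d\ge2$, we have $p>1$. By Lemma 5, choose $\psi$ so that $\Phi^{(j)}(1)$ has the sign of $y$. Choose a real Schwartz function $\varphi\neq0$ on $\mathbb R^{d-1}$ such that $\hat\varphi$ has compact support away from 0, and $\Phi^{(j)}(|\bar\xi|^2)$ has that sign on the support. Put
$$w(x)=\varphi(\bar x)\psi(x_d),\qquad w_N(x)=N^{d/2-p}w(Nx),\qquad h_N=(V/N)^{2j+2}w_N .$$

The rescaling $w\mapsto w_N$ is an isometry from $H^p_\tau$ to $H^p_{N^2\tau}$. Under it, $(V/N)^lw_N$ corresponds to a function that tends to $\partial_1^lw$ in $H^p$. Hence $\|(V/N)^lw_N\|_t\le C_l$ for $t\le N^2$. Lemma 4 now gives
$$|\partial_t^kq_t(h_N,g)|\le CN^{-2k}\|g\|_t,\qquad k\le j+1,\quad t_1\le t\le N^2.\tag{A.6}$$
In particular, $F_N(\tau)=q_{N^2\tau}(h_N)$ has uniformly bounded derivatives up to order $j+1$ on $[t_1/N^2,1]$.

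Put $h=\partial_1^{2j+2}w$. Let $F(\tau)$ be the least value of $\|g\|_\tau^2$ subject to $g=h$ on $\{x_d\ge0\}$. I claim that $F_N(\tau)\to F(\tau)$ for fixed $\tau>0$. After rescaling, $F_N(\tau)$ is, up to $o(1)$, the same minimum with the constraint imposed on $NT$. For large $N$, the set $NT$ contains any given compact subset of $\{x_d>0\}$ and avoids any given compact subset of $\{x_d<0\}$.

Weak limits of the minimizers therefore satisfy the half-space constraint, which gives $\liminf F_N\ge F$. Smooth functions with compact support in $\{x_d<0\}$ are dense among the $H^p$ functions that vanish on $\{x_d\ge0\}$, which gives $\limsup F_N\le F$. This proves the claim.

A Fourier transform in $\bar x$ yields
$$F(\tau)=(2\pi)^{1-d}\int\xi_1^{4j+4}|\hat\varphi(\bar\xi)|^2\,\Phi(\tau+|\bar\xi|^2)\,d\bar\xi .$$
So $F$ is smooth on $[0,1]$, and $F^{(j)}(0)$ has the sign of $y$. By the Arzelà–Ascoli theorem, $F_N^{(j)}\to F^{(j)}$ on $(0,1]$. The functions $F_N^{(j)}$ are uniformly Lipschitz down to $t_1/N^2$. Hence, uniformly on $I$,
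$$N^{2j}\partial_t^jq_t(h_N)=F_N^{(j)}(t/N^2)\to F^{(j)}(0).$$

Take $g_N=\{y/F^{(j)}(0)\}^{1/2}N^jh_N$. This proves the first limit. By (A.6), $\|Q_t^{(j)}g_N\|=O(N^{-j})$, which proves the second.

For the third, let $\chi$ be smooth, compactly supported, and equal to 1 on $T$. Since $B_t$ is regular, $V^{2j+2}B_t\chi$ is bounded in $H^{-p}$ for $t\in I$. Since $V$ is skew-adjoint, $q_t(1,g_N)=O(N^{-j-2})$. ∎

*Completion of the proof.* Enlarge $I$ to contain $t_0$. Let $\Sigma$ be the support of the law of $\Lambda$ in $C(I)$. Let $\Sigma_j$ be the closure of the set of sums of an element of $\Sigma$ and a polynomial in $t$ of degree at most $j$. I show that for all $j\ge1$ and $a\in\mathbb R$,
$$\Lambda+at^j\in\Sigma_{j-1}\quad\text{almost surely.}\tag{A.7}$$

Let $j\ge2$. Replace each $z_i$ by $z_i+\langle g_N,e_i\rangle$, with $g_N$ from Lemma 6. By the Cameron–Martin theorem, the new sequence has an equivalent law. The resulting function $\Lambda_N$ therefore lies in $\Sigma$ almost surely. By (A.2),
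$$\partial_t^j(\Lambda_N-\Lambda)=-W(Q_t^{(j)}g_N)-\tfrac12\partial_t^jq_t(g_N),$$
which tends to $-y/2$ in $L^1(dt\times dP)$. By Taylor's formula, $\Lambda_N$ plus a random polynomial of degree at most $j-1$ converges uniformly, in probability, to $\Lambda-yt^j/(2\,j!)$. Since $\Sigma_{j-1}$ is closed and $y$ is arbitrary, (A.7) follows.

Let $j=1$. The numbers $\langle Q'_{t_0}e_i,e_i\rangle$ are nonnegative and tend to 0. By Lemma 1(b), their sum is infinite. Given $y>0$, choose finite blocks of indices, moving to infinity, over which their sums tend to $y$. Let $\Pi$ project onto such a block. Multiply the $z_i$ in the block by $\theta>0$, which again gives an equivalent law. With $O=\mathrm{Id}+(\theta-1)\Pi$ and $S_t=Q_t-\mathrm{Id}$, the change in $\Lambda$ is
$$-\tfrac12W_2(OS_tO-S_t)-\tfrac12(\theta^2-1)\operatorname{tr}(\Pi S_t).$$
The first term tends to 0 uniformly in probability, by (A.1). Because $Q_t''$ has bounded trace norm, Taylor's formula and dominated convergence give $\operatorname{tr}(\Pi S_t)\to y(t-t_0)$ uniformly. The factor $\theta^2-1$ can have either sign, so (A.7) holds for $j=1$.

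By (A.7), the closed set $\{F:F+at^j\in\Sigma_{j-1}\}$ has probability 1 and so contains $\Sigma$. Hence $\Sigma_j=\Sigma_{j-1}$ for every $j\ge1$. Thus $\Sigma_0$ contains a translate of the space of all polynomials, and $\Sigma_0=C(I)$ by the Weierstrass theorem. The open set $\{F:d_I(F,g)<\epsilon\}$ therefore meets $\Sigma$ and has positive probability. The first inequality of the theorem follows from Theorem 1(a). ∎

### Proof of Corollary 2

By invariance, take the true mean to be 0. Maximizing over the mean adds $-(n/2)\log(1-D_n/\mathbf z'Q_{t,n}\mathbf z)$ to $PL_n$, where
$$D_n(t)=\frac{W(Q_{t,n}\Pi_n1)^2}{\langle Q_{t,n}\Pi_n1,\Pi_n1\rangle}\ \to\ D(t)=\frac{W(Q_t1)^2}{q_t(1)} .$$
The convergence is uniform on $I$ in probability, by the version of (A.1) for $W$. Since $\mathbf z'Q_{t,n}\mathbf z/n\to1$ uniformly, the limit of $\widetilde{PL}_n$ is $\Lambda+D/2$, up to constants. The restricted likelihood has the additional nonrandom term $-\frac12\log q_t(1)$.

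The shifts in the preceding proof change $W(Q_t1)$ by $q_t(1,g_N)$. The block scalings change it by $(\theta-1)W(\Pi Q_t1)$. Both changes tend to 0 uniformly in probability. The support argument therefore applies to these limits without change. ∎

### Proof of Corollary 3

Draw $c$ from $\pi$. Independently draw a process $X^\circ$ with $\sigma^2\alpha^{2\nu}=1$, and generate the responses from $X=\sqrt c\,X^\circ$. The joint law under $\alpha$ has density $Z(\alpha)$, evaluated at $X^\circ$, with respect to the joint law under $\alpha_0$. Hence
$$\bar L_n(\alpha)/\bar L_n(\alpha_0)=E\{Z(\alpha)\mid Y(s_1),\dots,Y(s_n)\}.$$
Each site is a limit of other sites, and $X$ has continuous paths. Averages of $\phi(Y)$ along such sites determine $X(s_i)$, by the conditional law of large numbers. The values $X(s_i)$ determine $c$, by Zhang (2004, thm. 3), and hence determine $X^\circ$ on $T$. So $Z$ is almost surely a function of the responses. Martingale convergence in $C(I)$ and Fubini's theorem finish the proof. ∎

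### Proof of Theorem 3

The argument for (a) follows the method of Ibragimov and Has'minskii (1981), with constants that monotonicity makes independent of $T$.

Let $b_i(u)\in[0,p]$ be the ordered eigenvalues of $-tQ_t^{1/2}C_t'Q_t^{1/2}$. The information at $u$ is $J(u)=2\sum b_i(u)^2$, and $J=J(u_0)$. The $b_i(u)$ are min–max values of $\int(-t\partial_tf_t)|\hat\mu|^2/\int f_t|\hat\mu|^2$ over weights $\mu$ on the sites. Thus $cJ\le J(u)\le CJ$ for $|u-u_0|\le1$.

Let $g_i$ be the eigenvalues of $Q_t$, ordered by their distance from 1, and put $\Psi(u)=\sum\min(|\log g_i|,\log^2g_i)$. Then
$$EZ^\kappa=\prod_ig_i^{\kappa/2}(1-\kappa+\kappa g_i)^{-1/2}\le e^{-c\Psi(u)}.\tag{A.8}$$

Write $r=|u-u_0|$. The function $f_{t_0}/f_t-1$ has constant sign in $\xi$, and its absolute value is at least $c\min(r,1)\,t/(t+|\xi|^2)$. By the min–max principle, $|g_i-1|\ge c\min(r,1)b_i(u)$. Since $Q_t$ is monotone in $t$, $\Psi$ increases with $r$ on each side of $u_0$. The variance of $X(s_1)$ changes by the factor $e^{\pm2\nu r}$, so some $|\log g_i|$ is at least $2\nu r$. These three facts give
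$$\Psi(u)\ge c\min(r,1)^2\{J(u)+J\},\qquad\Psi(u)\ge2\nu r-1.\tag{A.9}$$

Under $P_\alpha$, the score $\partial_u\Lambda$ is a centered Gaussian quadratic form with variance $J(u)$. Its $L^m$ norm is therefore at most $C_mJ(u)^{1/2}$. Apply Hölder's inequality with $m>1/\kappa$, and then (A.8) with exponent $(m\kappa-1)/(m-1)$. This gives
$$E|\partial_uZ^\kappa|\le CJ(u)^{1/2}e^{-c\Psi(u)}.$$
By (A.9), treating $r\le1$ and $r>1$ separately, $\int J(u)^{1/2}e^{-c\Psi(u)/2}du\le C$. On $\{r\ge y\}$, the remaining factor $e^{-c\Psi/2}$ is at most $C\exp[-c'\{J\min(y,1)^2+y\}]$.

Now bound the supremum of $Z^\kappa$ over $\{r\ge y\}$ by its values at $u_0\pm y$ plus the integral of $|\partial_uZ^\kappa|$ over that set. This proves the first inequality in (a). The second follows from the case $y=0$, Theorem 1, and Markov's inequality.

For (b), let $r\le1$ and $1\le k\le3$. Then $|\partial_u^k(f_t/f_{t_0})|\le Ct_0/(t_0+|\xi|^2)$. For symmetric operators, $-S_2\le S_1\le S_2$ implies $\|S_1\|_{HS}\le\|S_2\|_{HS}$. So $\partial_u^kC_t$, and hence $\partial_u^kQ_t$, has HS norm $O(J^{1/2})$ and operator norm $O(1)$.

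The nonrandom term of (A.2) has $u$-derivative $\frac12\operatorname{tr}\{(C_t-\mathrm{Id})\partial_uQ_t\}$. Its second derivative at $u_0$ is $-J$, and its third derivative is $O(J)$. By (A.1), the second derivative of the random term is uniformly $O_P(J^{1/2})$. Therefore
$$\Lambda(u_0+xJ^{-1/2})=x\zeta-x^2/2+o_P(1)$$
locally uniformly in $x$, where $\zeta=-W_2(\partial_uQ_t|_{u_0})/(2J^{1/2})$. The variable $\zeta$ has variance 1 and is a weighted sum of independent centered $\chi^2_1$ variables with weights $O(J^{-1/2})$. It is thus asymptotically standard normal. Part (a) makes $J^{1/2}\log(\alpha^*/\alpha_0)$ tight, and (b) follows. ∎

### Two Remaining Assertions

For the lower bound on $J$ in Section 3, take $m$ sites at mutual distances of at least $1/\alpha_0$. Their correlation matrix $\Gamma$ has norm at most $C(\nu,d)$, because correlations decay exponentially. The matrix $\partial_u\Gamma-2\nu\Gamma$ has diagonal entries $-2\nu$. Hence
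$$J\ge\tfrac12\|\Gamma^{-1/2}(\partial_u\Gamma-2\nu\Gamma)\Gamma^{-1/2}\|_{HS}^2\ge cm .$$

For Example 2, monotonicity of $Q_{t,n}$ gives, for $t_1<t_2$,
$$\log\frac{Z_n(t_2)}{Z_n(t_1)}\le\frac12\log\frac{\det Q_{t_2,n}}{\det Q_{t_1,n}}\le C\int_{t_1}^{t_2}\operatorname{tr}(-C_t')\,dt .$$
The right side does not depend on $n$, and it is finite for $d=1$ by Lemma 1(b).
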